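\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{{\rm E}}
\newcommand{\V}{{\rm V}}
\newcommand{\op}{{\rm op}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bW}{\bm{W}}

\title{Sharp thresholds for the number of factors in the limit theorem for traces of Wishart products, with application to common principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks[3]

\begin{abstract}
We determine how many independent Wishart matrices can be multiplied before the trace of the product loses its asymptotic normality.
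Let the $k$ factors be $p\times p$, with $n=O(p)$ degrees of freedom, $n\to\infty$, and with covariance matrices of condition number at most $\kappa$.
Suppose that $\rho=n\kappa^2/(n+p)$ is bounded.
Then the trace is asymptotically normal for all such covariance matrices if and only if $\sum_{0\le l\le k/2}(k-2l+1)\rho^l=o(n)$.
For fixed $\rho$, the threshold for $k$ is therefore of order $n$ if $\rho<1$, is of order $\sqrt n$ if $\rho=1$, and equals $2\log n/\log\rho+O(1)$ if $\rho>1$.
The counterexamples use only two commuting covariance matrices, and no centering or scaling repairs them.
If $\limsup\rho<1$, the condition $k=o(n)$ is necessary and sufficient for each individual sequence of covariance matrices.
We apply these results to the four-factor limit theorem and the common principal components statistic of Tsukuda and Matsuura.
\end{abstract}

\vspace{5truemm}
\textbf{keywords}: central limit theorem; common principal components model; phase transition; products of random matrices; Wishart distribution.\par
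\textbf{MSC2020 subject classifications}: primary 60F05, 60B20; secondary 62H25.

\section{Introduction}\label{sec:1}

Our subject is the largest number of independent Wishart matrices for which the trace of the product remains asymptotically normal.
We prove a normal approximation for long products, and we construct examples within the common principal components (CPC) model which show that its range cannot be enlarged.

The trace of a product of independent scatter matrices is, after scaling, an unbiased estimator of the trace of the product of the population covariance matrices.
It remains available when the dimension $p$ exceeds the degrees of freedom $n$.
Tsukuda and Matsuura~\cite{TM} proved its asymptotic normality for four factors when $n\asymp p^\delta$, $0<\delta<1$, under conditions on the traces of products of up to sixteen covariance matrices.
They used this theorem to test the CPC hypothesis of Flury~\cite{F}.
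When $n\asymp p$, limit theorems for products of a fixed length follow from moment expansions and second-order freeness; see, e.g., Bryc~\cite{B}, Dubach and Peled~\cite{DP} and Redelmeier~\cite{R}.

Products whose length $k$ grows have mainly been studied through their singular values and their action on a fixed vector.
The factorization of the length of the image of a vector into chi-squared variables goes back at least to Cohen and Newman~\cite{CN}, and Kargin~\cite{K} examined the effect of a spiked covariance matrix on the largest Lyapunov exponent.
For factors with independent entries or with unitary invariance, $k\asymp n$ is known to be a critical scale; see Akemann et al.~\cite{ABK}, Hanin and Nica~\cite{HN} and Liu et al.~\cite{LWW}.
These results do not describe the trace, and Wishart matrices with different covariance matrices have neither independent entries nor a common invariance.
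We know of no earlier sharp condition on $k$ for the trace of their product.

It turns out that the scale $k\asymp n$ is the right one in only one of three phases.
Let $n=O(p)$, let the condition numbers of the covariance matrices be at most $\kappa$, and let $\rho=n\kappa^2/(n+p)$ be fixed.
Then the limit theorem holds for all such covariance matrices exactly when
\[
k=o(n)\quad(\rho<1),\qquad k=o(\sqrt n)\quad(\rho=1),\qquad k-\frac{2\log n}{\log\rho}\to-\infty\quad(\rho>1).
\]
Our main theorem gives a single criterion for every bounded sequence $\rho$, including the window around $\rho=1$.
In the regime of \cite{TM} with bounded condition numbers, it follows that four factors can be replaced by $o(p^\delta)$ factors and by no more.
If the variance formula of \cite{TM} is retained, the corresponding bound is $o(p^{\min(\delta,1-\delta)})$.

Section~\ref{sec:2} states the main results and reduces them to three lemmas.
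Section~\ref{sec:3} treats the regime $n\asymp p^\delta$ and the CPC statistic.
Section~\ref{sec:4} collects inequalities for normal vectors and Wishart matrices, and Section~\ref{sec:5} contains the remaining proofs, including the construction of the examples.

\section{Limit theorem and its sharpness}\label{sec:2}

\subsection{Problem setting and assumption}

Fix $K\ge1$.
Let $k\ge2$, and let $\bT_j\sim W_p(n_j,\bS_j)$ $(j=1,\dots,k)$ be independent Wishart matrices with positive definite $\bS_j$.
All quantities except $K$ may depend on $p$, and our asymptotic regime is
\begin{equation}\label{ar}
n\to\infty,\qquad n/K\le n_j\le n\le Kp\quad(j=1,\dots,k).
\end{equation}
We study
\[
M=\frac{\tr(\bT_1\cdots\bT_k)}{n_1\cdots n_k},\qquad \mu=\E[M]=\tr(\bS_1\cdots\bS_k),\qquad \sigma^2=\V[M].
\]
We say that $M$ \emph{admits a normal limit} if $(M-\alpha_p)/\omega_p\Rightarrow N(0,1)$ for some constants $\alpha_p$ and $\omega_p>0$.
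The Frobenius norm, the operator norm and the $L^q$ norm are denoted by $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_q$.
The letters $c,C,C_q$ denote positive constants that do not depend on $p$, $k$ or the matrices; only $C_q$ may depend on $q$.

Read indices modulo $k$, and put $\bA_j=\bS_j^{1/2}\bS_{j+1}^{1/2}$.
Then
\begin{equation}\label{rep}
M=\tr(\bW_1\bA_1\bW_2\bA_2\cdots\bW_k\bA_k),
\end{equation}
where the matrices $n_j\bW_j\sim W_p(n_j,\bI_p)$ are independent.
An \emph{arc} is a pair $g=(s,t)$ of integers with $s<t\le s+k$, taken modulo simultaneous shifts by $k$.
Its length is $|g|=t-s$.
Define
\[
\bP_g=\bA_s\cdots\bA_{t-1},\qquad a_g=\frac{\|\bP_g\|_F^2}{n_s},\qquad \hat a_g=\frac{\|\bP_g\|_\op^2}{n_s},\qquad
z_g=\sum_{s=s_0<\dots<s_m=t}\ \prod_{i=1}^m a_{(s_{i-1},s_i)},
\]
where the sum runs over all subdivisions of $g$, the trivial one included.
A nonempty set $S\subset\{1,\dots,k\}$ cuts the cycle into $|S|$ arcs, which we call its \emph{gaps}.
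Put
\[
w(S)=\prod_{g\text{ gap of }S}a_g,\qquad Z=\sum_{S\ne\emptyset}w(S),\qquad Z^{(i)}=\sum_{|S|=i}w(S).
\]

\begin{ass}\label{ass1}
For a number $\rho\in(0,K]$, which may depend on $p$, every arc $g$ satisfies
\begin{equation}\label{cond}
\hat a_g\le\frac{2K}{n}\,\rho^{|g|}z_g .
\end{equation}
\end{ass}

Throughout the paper, we write
\[
b=1+\frac pn,\qquad \Lambda=\frac1n\sum_{l=0}^{\lfloor k/2\rfloor}(k-2l+1)\rho^l .
\]
Note that $b\ge1+1/K$ and $\Lambda\ge k/n$.

\begin{prop}\label{prop21}
Inequality \eqref{cond} holds in each of the following cases.
\begin{itemize}
\item[(i)] The eigenvalues of every $\bS_j$ lie in $[1,\kappa]$, and $\rho=\kappa^2/b=n\kappa^2/(n+p)$.
\item[(ii)] $\|\bS_j\|_\op\le\kappa$ and $\tr(\bS_j\bS_{j+1})\ge p/K$ for every $j$, and $\rho=Kn\kappa^2/p$.
\end{itemize}
\end{prop}

\begin{proof}
In both cases $\hat a_g\le\kappa^{2|g|}/n_s$.
In case (i), $\|\bP_{g'}\|_F^2\ge p$ for every arc $g'$, so that $z_g\ge(p/n_s)b^{|g|-1}$.
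It remains to note that $b/p\le2K/n$.
In case (ii), the finest subdivision gives $z_g\ge(n/n_s)\{p/(Kn)\}^{|g|}$.
\end{proof}

Multiplying $\bS_j$ by a scalar only rescales $M$.
Hence case (i) is simply a bound on the condition numbers.
The next proposition relates $Z$ to the variance.

\begin{prop}\label{prop22}
Under \eqref{ar} and Assumption~\ref{ass1}, if $\Lambda$ is bounded, then
\[
cZ\le\sigma^2\le CZ,\qquad |\sigma^2-Z|\le C\Lambda Z+Z^{(1)}+Z^{(2)}.
\]
\end{prop}

The proof is given in Section~\ref{sec:5}.

\subsection{Main results}

\begin{thm}\label{thm1}
Suppose \eqref{ar}.
Let $\kappa\ge1$, which may depend on $p$, satisfy $\rho=n\kappa^2/(n+p)\le K$.
\begin{itemize}
\item[(i)] If $\Lambda\to0$, then $(M-\mu)/\sigma\Rightarrow N(0,1)$ whenever all eigenvalues of $\bS_1,\dots,\bS_k$ lie in $[1,\kappa]$.
\item[(ii)] If $\Lambda\not\to0$, then there are diagonal matrices $\bS_x,\bS_y$ with eigenvalues in $[1,\kappa]$ such that $M$ admits no normal limit when
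\begin{equation}\label{design}
n_1=\dots=n_k=n,\qquad \bS_j=\bS_x\ \ (j\le k/2),\qquad \bS_j=\bS_y\ \ (j>k/2).
\end{equation}
\end{itemize}
\end{thm}

Below $\rho=1$, no favorable choice of the covariance matrices can postpone the breakdown.

\begin{thm}\label{thm2}
Suppose \eqref{ar} and Assumption~\ref{ass1} with $\limsup\rho<1$.
Then $M$ admits a normal limit if and only if $k=o(n)$, in which case $(M-\mu)/\sigma\Rightarrow N(0,1)$.
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm1} and \ref{thm2}]
Section~\ref{sec:5} establishes the following three lemmas, all under \eqref{ar}.

\begin{lem}\label{lemA}
Under Assumption~\ref{ass1}, if $\Lambda$ is bounded, then $\|M-\mu\|_q\le C_q\sigma$ for every $q\ge1$, and
\[
\sup_{x}|{\rm P}(M-\mu\le\sigma x)-\Phi(x)|\le C\Lambda^{1/5},
\]
where $\Phi$ is the standard normal distribution function.
\end{lem}

\begin{lem}\label{lemB}
Under Assumption~\ref{ass1}, if $\limsup\rho<1$ and $\liminf k/n>0$, then $M$ admits no normal limit along any subsequence.
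\end{lem}

\begin{lem}\label{lemC}
Let $\kappa\ge1$, $\rho=\kappa^2/b\le K$, $k=o(n)$ and $\Lambda\asymp1$.
Along a subsequence, there are diagonal matrices $\bS_x,\bS_y$ with eigenvalues in $\{1,\kappa\}$ for which \eqref{design} gives
\[
\liminf \E[(M-\mu)^4]/\sigma^4>3 .
\]
They are of one of the following two types.
\begin{itemize}
\item[(A)] $\bS_x={\rm diag}(\kappa,1,\dots,1)$ and $\bS_y={\rm diag}(1,\kappa,1,\dots,1)$.
For even $k$, the alternating arrangement $\bS_x,\bS_y,\dots,\bS_x,\bS_y$ gives a variance at most $C$ times that under \eqref{design}.
\item[(B)] $\bS_x=\bS_y$. This type is used only if $k^2/n\to\infty$.
\end{itemize}
\end{lem}

Lemma~\ref{lemA} and Proposition~\ref{prop21} give Theorem~\ref{thm1}(i).
If $\limsup\rho<1$, then $\Lambda\asymp k/n$, so Theorem~\ref{thm2} follows from Lemmas~\ref{lemA} and \ref{lemB}.

For Theorem~\ref{thm1}(ii), it is enough to construct the matrices along a subsequence.
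We may thus assume that $\Lambda\ge\lambda$ for a constant $\lambda>0$, and that either $\liminf k/n>0$ or $k=o(n)$.
In the first case, take $\bS_x=\bS_y=\bI_p$.
Assumption~\ref{ass1} then holds with $1/b\le K/(K+1)$ in place of $\rho$, and Lemma~\ref{lemB} applies.

In the second case, the value of $\Lambda$ at $\kappa=1$ tends to zero.
By continuity, we can decrease $\kappa$ so that $\Lambda=\lambda$.
Take the matrices of Lemma~\ref{lemC}.
By the moment bound of Lemma~\ref{lemA}, every weak limit point of $(M-\mu)/\sigma$ has mean zero, variance one and fourth moment greater than three.
By the convergence of types theorem, $M$ admits no normal limit along any further subsequence.
\end{proof}

To make the criterion explicit, put $L=1/|1-\rho|\in(0,\infty]$ and $h=\lfloor k/2\rfloor$.
Since $h+1-l\le k-2l+1\le2(h+1-l)$ for $l\le h$, summing the geometric series gives
\begin{equation}\label{order}
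n\Lambda\asymp k\min(k,L)\quad(\rho\le1),\qquad n\Lambda\asymp\rho^{k/2}\min(k,L)^2\quad(1\le\rho\le K).
\end{equation}
This yields the following corollary.

\begin{cor}\label{cor28}
In the setting of Theorem~\ref{thm1}, $M$ admits a normal limit for all choices of $n_j$ satisfying \eqref{ar} and of $\bS_j$ with eigenvalues in $[1,\kappa]$ if and only if
\[
\begin{cases}
k=o(n(1-\rho)), & \text{when }\sqrt n(\rho-1)\to-\infty,\\
k=o(\sqrt n), & \text{when }\sqrt n(\rho-1)=O(1),\\
\rho^{k/2}=o(n(\rho-1)^2), & \text{when }\sqrt n(\rho-1)\to\infty .
\end{cases}
\]
\end{cor}

\begin{rem}
If $p/n\to y\in(0,\infty)$, the transition occurs at $\kappa=\sqrt{1+y}$.
A population spike produces an outlying sample eigenvalue only above $1+\sqrt y$; see Baik and Silverstein~\cite{BS}.
Thus spikes that produce no outlier in a single factor can destroy the limit theorem after $O(\log p)$ factors.
\end{rem}

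\begin{rem}
Theorem~\ref{thm1} concerns the worst case over a class of covariance matrices, whereas Theorem~\ref{thm2} concerns each sequence.
We do not treat $n/p\to\infty$ or $\rho\to\infty$.
We also do not identify the non-normal limits at the threshold, or claim that the exponent $1/5$ in Lemma~\ref{lemA} is sharp.
\end{rem}

\section{Consequences for common principal components}\label{sec:3}

\subsection{The regime $n\asymp p^\delta$}

In this subsection, we suppose \eqref{ar} with $n\asymp p^\delta$, $0<\delta<1$.
In our notation, Theorem~2.2 of \cite{TM} states that, for $k=4$,
\begin{equation}\label{tm}
\frac{M-\mu}{\sqrt v}\Rightarrow N(0,1),\qquad v=\prod_{j=1}^k\frac{\tr(\bS_j\bS_{j+1})}{n_j}.
\end{equation}
It assumes that $p^{-1}$ times the trace of every product of two to sixteen covariance matrices converges, with a positive limit for products of two.
For $k=4$, that assumption implies the following one.

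\begin{ass}\label{ass2}
$\max_j\tr(\bS_j^{16})=O(p)$ and $\liminf\min_j\tr(\bS_j\bS_{j+1})/p>0$.
\end{ass}

\begin{cor}\label{cor31}
(i) Let $\delta<7/8$. Under Assumption~\ref{ass2}, $M$ admits a normal limit if and only if $k=o(p^\delta)$.\\
(ii) Let $\delta\ge7/8$, $\varepsilon>0$ and $k=\lceil\varepsilon\log p\rceil$.
There are diagonal matrices $\bS_x,\bS_y$ such that, under \eqref{design}, Assumption~\ref{ass2} holds and $M$ admits no normal limit.
If $\delta>7/8$, they also satisfy the assumption of \cite{TM}, with all limits equal to one.
\end{cor}

\begin{proof}
We may enlarge $K$.
For (i), Proposition~\ref{prop21}(ii) applies with $\kappa=O(p^{1/16})$ and $\rho=O(p^{\delta-7/8})$, so Theorem~\ref{thm2} gives the claim.

For (ii), apply Theorem~\ref{thm1}(ii) with $\rho=e^{2/\varepsilon}$.
Here $\rho^{k/2}\ge p$, so $\Lambda\not\to0$.
Since $k^2=o(n)$, the example is of type (A), with spikes of size $O(p^{(1-\delta)/2})$.
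Outside the subsequence on which it is defined, use identity matrices.
Every product of at most sixteen of these matrices has trace $p+O(p^{8(1-\delta)})$, and the trace is at least $p$.
\end{proof}

The normalization in \eqref{tm} has a range of its own.

\begin{cor}\label{cor32}
Let $k\ge3$, and let the eigenvalues of every $\bS_j$ lie in $[1,K]$.
Then \eqref{tm} holds if and only if $k=o(p^{\min(\delta,1-\delta)})$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm2}, we may assume $k=o(n)$, and then \eqref{tm} is equivalent to $\sigma^2/v\to1$.
Note that $v=w(\{1,\dots,k\})$.
Put $\eta=K^2n/p\to0$.
Since $\|\bA_j\|_\op^2\le(K^2/p)\|\bA_j\|_F^2$, we have $w(S)\le\eta\,w(S\cup\{s\})$ whenever $s\notin S$ is adjacent to $S$.
Consequently,
\[
Z^{(1)}\le2\eta Z,\qquad Z^{(2)}\le3\eta Z,\qquad Z\le(1+\eta)^kv .
\]
Proposition~\ref{prop22} now gives $\sigma^2/Z\to1$.
Each of the $k$ sets with $k-1$ elements has weight at least $cvn/p$, so $Z\ge(1+ckn/p)v$.
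Hence $Z/v\to1$ if and only if $kn/p\to0$.
\end{proof}

\subsection{Higher-order CPC statistics}

The CPC hypothesis is $\mathcal H_0:\bS_x\bS_y=\bS_y\bS_x$.
Let $\bT_{xi}\sim W_p(n,\bS_x)$ and $\bT_{yi}\sim W_p(n,\bS_y)$ $(i=1,\dots,2l)$ be independent scatter matrices of split samples, and define
\[
\hat\theta_l=\frac{\tr(\bT_{x1}\cdots\bT_{xl}\bT_{y1}\cdots\bT_{yl})-\tr(\bT_{x,l+1}\bT_{y,l+1}\cdots\bT_{x,2l}\bT_{y,2l})}{p\,n^{2l}} .
\]
Its mean is $p^{-1}\{\tr(\bS_x^l\bS_y^l)-\tr((\bS_x\bS_y)^l)\}$, which vanishes under $\mathcal H_0$.
The statistic of \cite{TM}, with equal sample sizes, is $\hat\theta_2$.
Because our examples satisfy $\mathcal H_0$, they determine the orders $l$ for which normal critical values can be justified.

\begin{cor}\label{cor33}
In the setting of Theorem~\ref{thm1}, let $k=2l$.
Then $\hat\theta_l$ admits a normal limit for all commuting $\bS_x,\bS_y$ with eigenvalues in $[1,\kappa]$ if and only if $\Lambda\to0$.
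\end{cor}

\begin{proof}
Write $p\hat\theta_l=M-\tilde M$ for the two independent terms.
Sufficiency follows by applying Theorem~\ref{thm1}(i) to each of them.

For necessity, work along the subsequence in the proof of Theorem~\ref{thm1}(ii), and suppose that $(M-\tilde M-\alpha_p)/\omega_p\Rightarrow N(0,1)$.
By independence, $M/\omega_p$ and $\tilde M/\omega_p$ are tight after centering at their medians.
Pass to a subsequence on which both converge.
By Cram\'er's decomposition theorem, each limit is normal or degenerate.
The first limit is degenerate, because $M$ admits no normal limit.
If $\bS_x=\bS_y$, the second limit is the same as the first.
For type (A), the bound on the fourth moment in Lemma~\ref{lemA} forces $\sigma=o(\omega_p)$, and $\V[\tilde M]\le C\sigma^2$.
In all cases both limits are degenerate, which is a contradiction.
\end{proof}

\section{Preliminary results}\label{sec:4}

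\subsection{Results for quadratic forms of normal vectors}

If $\bm x\sim N_p(\bm0,\bI_p)$, then $\V[\bm x'\bB\bm x]=\|\bB\|_F^2+\tr(\bB^2)\le2\|\bB\|_F^2$; see \cite[Lemma~4.2]{TM}.
By hypercontractivity, a centered quadratic form $X$ in standard normal variables satisfies $\|X\|_q\le(q-1)\|X\|_2$ for $q\ge2$.
We also need an uncentered bound with leading constant one.

\begin{lem}\label{lem41}
If $\bm y\sim N_p(\bm\nu,\bm\Gamma)$ and $U=|\bm y|^2$, then $\|U\|_q\le\E[U]+C_q\|\bm\Gamma\|_\op$ for $q\ge1$.
\end{lem}

\begin{proof}
We may assume that $q\ge2$ is a power of two.
The Gaussian Poincar\'e inequality, applied to $|\bm y|^q$, gives
$\|U\|_q^q\le\|U\|_{q/2}^q+q^2\|\bm\Gamma\|_\op\|U\|_q^{q-1}$.
Dividing by $\|U\|_q^{q-1}$, we get $\|U\|_q\le\|U\|_{q/2}+q^2\|\bm\Gamma\|_\op$.
Now iterate.
\end{proof}

\subsection{Results for Wishart matrices}

In this subsection, $m\bW=\sum_{i=1}^m\bm x_i\bm x_i'\sim W_p(m,\bI_p)$, and $\bB,\bH,\bP$ are nonrandom.
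The identity $\E[\bW\bB\bW]=\bB+\{\bB'+\tr(\bB)\bI_p\}/m$ gives
\begin{align}
\E[\|\bH\bW\bP\|_F^2]&\ge\|\bH\bP\|_F^2+\|\bH\|_F^2\|\bP\|_F^2/m,\label{mean1}\\
\E[\tr(\bW\bB\bW\bB)]&=\tr(\bB^2)+\{\|\bB\|_F^2+(\tr\bB)^2\}/m.\label{mean2}
\end{align}
For a unit vector $\bm v$, put $\xi=\bm v'\bW\bm v\sim\chi_m^2/m$.
Splitting each $\bm x_i$ along $\bm v$ and its orthogonal complement shows that, conditionally on $\xi$,
\begin{equation}\label{wv}
\bW\bm v\sim N_p\bigl(\xi\bm v,\ (\xi/m)(\bI_p-\bm v\bm v')\bigr).
\end{equation}
For positive integers $q$, we have $\E[\xi^q]=\prod_{i=0}^{q-1}(1+2i/m)$.

\begin{prop}\label{prop42}
For $q\ge1$,
\[
\bigl\|\,\|\bH\bW\bP\|_F^2\bigr\|_q\le\Bigl(1+\frac{C_q}m\Bigr)\Bigl\{\|\bH\bP\|_F^2+\|\bH\|_F^2\,\frac{\|\bP\|_F^2+C_q\|\bP\|_\op^2}{m}\Bigr\}.
\]
The same bound holds for $\bP\bW\bH$, with $\bP\bH$ in place of $\bH\bP$.
\end{prop}

\begin{proof}
By Minkowski's inequality over the rows of $\bH$, it suffices to treat $\bH=\bm v'$ with $|\bm v|=1$.
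By \eqref{wv} and Lemma~\ref{lem41}, the conditional $L^q$ norm of $|\bP'\bW\bm v|^2$ given $\xi$ is at most
\[
\xi^2|\bP'\bm v|^2+\xi(\|\bP\|_F^2+C_q\|\bP\|_\op^2)/m .
\]
Both $\|\xi\|_q$ and $\|\xi^2\|_q$ are at most $1+C_q/m$.
The last assertion follows by transposition.
\end{proof}

The next bound replaces the exact chi-squared factorization that is available for isotropic Gaussian products \cite{CN,HN}.

\begin{prop}\label{prop43}
Let $n_j\bW_j\sim W_p(n_j,\bI_p)$ be independent with $n_j\le n$, and let $\bP_0,\dots,\bP_l$ be nonrandom.
Then $U=\|\bP_0\bW_1\bP_1\cdots\bW_l\bP_l\|_F^2$ satisfies, for every positive integer $q$,
\[
\|U\|_q\ge\frac1{2q}\Bigl(1+\frac{q(q-1)}n\Bigr)^{l/q}\E[U].
\]
\end{prop}

\begin{proof}
First let $N=|\bP'\bW\bm v|^2$, with $|\bm v|=1$ and $\E[N]=1$.
By \eqref{wv}, $\phi=\E[N\mid\xi]=c_1\xi^2+c_2\xi$ with $c_1,c_2\ge0$.
Since $\phi-\xi$ has mean zero, it either vanishes or has the sign of $\xi-\xi_0$ for some $\xi_0>0$.
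By convexity,
\[
\phi^q-\xi^q\ge q\xi^{q-1}(\phi-\xi)\ge q\xi_0^{q-1}(\phi-\xi).
\]
Hence $\E[N^q]\ge\E[\phi^q]\ge\E[\xi^q]\ge1+q(q-1)/m$.

Now let $\bm y$ be an independent standard normal vector, and put
\[
N_j=\E\bigl[\,|\bm y'\bP_0\bW_1\bP_1\cdots\bW_l\bP_l|^2\bigm|\bm y,\bW_1,\dots,\bW_j\bigr].
\]
Given $\bm y,\bW_1,\dots,\bW_{j-1}$, the variable $N_j$ is a multiple of a variable of the above form, and its mean is $N_{j-1}$.
Therefore
\[
\E[N_l^q]\ge\{1+q(q-1)/n\}^l\,\E[N_0^q]\ge\{1+q(q-1)/n\}^l(\E[U])^q .
\]
On the other hand, integration over $\bm y$ and Minkowski's inequality give $\E[N_l^q]\le(2q-1)!!\,\E[U^q]\le(2q)^q\E[U^q]$.
\end{proof}

\begin{prop}\label{prop44}
$\V[\tr(\bW\bB\bW\bB)]\le C\|\bB\|_F^4/m+C(\tr\bB)^2\|\bB\|_F^2/m^3$.
\end{prop}

\begin{proof}
The trace equals $m^{-2}\sum_{i,j}(\bm x_i'\bB\bm x_j)(\bm x_j'\bB\bm x_i)$.
Each summand with $i\ne j$ has second moment at most $9\|\bB\|_F^4$, and it is correlated with at most $4m$ such summands.
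The summands with $i=j$ are independent.
Writing $X=\bm x_1'\bB\bm x_1-\tr\bB$, each of them has variance
$\V[X^2+2X\tr\bB]\le C\|\bB\|_F^4+C(\tr\bB)^2\|\bB\|_F^2$.
\end{proof}

\section{Proofs for Section 2}\label{sec:5}

\subsection{Martingale representation and moment bounds}\label{sec:51}

The proof of Lemma~\ref{lemB} will condition on some of the factors.
For this reason, we also allow the following variant of Assumption~\ref{ass1}, in which $M$ is defined by \eqref{rep} and $\mu=\tr(\bA_1\cdots\bA_k)$.

\begin{ass}\label{ass3}
The matrices $\bA_1,\dots,\bA_k$ are nonzero, $k\le n$, and \eqref{cond} holds with a constant $\rho<1$ for the arcs $(s,t)$ with $1\le s<t\le k$.
\end{ass}

This places no restriction on $\bA_k\ne\bm0$, and it implies that $\Lambda$ is bounded.
In Sections~\ref{sec:51}--\ref{sec:53}, we suppose either Assumption~\ref{ass1} with bounded $\Lambda$, or Assumption~\ref{ass3}.
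Constants may depend on $K$, on the bound for $\Lambda$, and on the constant $\rho$ of Assumption~\ref{ass3}.

As in \cite{TM}, we reveal the normal vectors one at a time.
Write $n_j\bW_j=\sum_i\bm x_{ji}\bm x_{ji}'$, let $\mathcal F_j$ be generated by the vectors of the first $j$ factors, and put
\[
\bB_j=\bA_j\cdots\bA_k\,\bW_1\bA_1\cdots\bW_{j-1}\bA_{j-1},\qquad Y_j=\frac{\|\bB_j\|_F^2}{n_j},\qquad Y=\sum_{j=1}^kY_j .
\]
The martingale $M_j=\E[M\mid\mathcal F_j]$ satisfies $M_j=\tr(\bW_j\bB_j)$ and $M_{j-1}=\tr\bB_j$.
Thus $M-\mu$ is the sum of the martingale differences $D_{ji}=(\bm x_{ji}'\bB_j\bm x_{ji}-\tr\bB_j)/n_j$, ordered lexicographically.
The sum of their conditional variances is
\[
Q=\sum_{j=1}^kQ_j,\qquad Q_j=\E[(M_j-M_{j-1})^2\mid\mathcal F_{j-1}]=Y_j+\frac{\tr(\bB_j^2)}{n_j}\in[0,2Y_j].
\]
For $j<k$, the product $\bB_{j+1}$ is a cyclic rearrangement of $\bB_j\bW_j$.
By \eqref{mean2} and Proposition~\ref{prop44},
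\begin{equation}\label{rec}
\tr(\bB_{j+1}^2)=\tr(\bB_j^2)+Y_j+\frac{M_{j-1}^2}{n_j}+\zeta_j,\qquad
\E[\zeta_j^2\mid\mathcal F_{j-1}]\le C\Bigl(nY_j^2+\frac{M_{j-1}^2Y_j}{n^2}\Bigr),
\end{equation}
where the $\zeta_j$ are martingale differences.
With $\tau_j=\sum_{j<i\le k}1/n_i\le K(k-j)/n$, we obtain
\begin{equation}\label{qv}
Q=Y+\tau_0\tr(\bB_1^2)+\sum_{j<k}\tau_jY_j+\sum_{j<k}\frac{\tau_jM_{j-1}^2}{n_j}+\sum_{j<k}\tau_j\zeta_j .
\end{equation}

The following lemma is the main estimate.
Its proof explains why the sum defining $\Lambda$ stops at $k/2$.

\begin{lem}\label{lem51}
For $q\ge1$,
\[
\E[Y]\ge Z,\qquad \sum_{j=1}^k\|Y_j\|_q\le(1+C_q\Lambda)Z,\qquad \|Y_j\|_q\le2K\rho^{k-j}\|Y_k\|_q .
\]
\end{lem}

\begin{proof}
Repeated use of \eqref{mean1} gives $\E[Y_j]\ge\sum_{\max S=j}w(S)$, which proves the first assertion.

For the third assertion, let $j<k$ and $\bH=\bA_k\bW_1\bA_1\cdots\bW_{j-1}\bA_{j-1}$.
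Then $\bB_j=\bP_{(j,k)}\bH$ and $\bB_k=\bH\bW_j\bA_j\cdots\bW_{k-1}\bA_{k-1}$.
Hence $Y_j\le\hat a_{(j,k)}\|\bH\|_F^2$, while \eqref{mean1} gives $\E[Y_k\mid\mathcal F_{j-1}]\ge z_{(j,k)}\|\bH\|_F^2/n$.
By \eqref{cond}, $Y_j\le2K\rho^{k-j}\E[Y_k\mid\mathcal F_{j-1}]$, and we take $L^q$ norms.

We prove the second assertion in two steps, first under Assumption~\ref{ass1}.

\textit{Step 1: removal of the random factors.}
For $j\ge2$, the matrix $\bB_j$ has the form
\[
\bP_{(s,u)}\bW_u\bA_u\cdots\bA_{u'-1}\bW_{u'}\bP_{(u',t)},\qquad s<u\le u'<t,
\]
with $(s,u,u',t)=(j-k,1,j-1,j)$.
Call $(s,u)$ and $(u',t)$ the end arcs.
Apply Proposition~\ref{prop42} to the random factor next to the \emph{shorter} end arc, conditionally on the other factors, with the matrix of that arc as $\bP$.
Ties are broken arbitrarily.

By Minkowski's inequality, this bounds the $L^q$ norm of the squared Frobenius norm by two terms of the same form, each with one random factor fewer.
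In the first term the factor is deleted.
In the second term the shorter end arc is split off.
Continue in each term until no random factor is left.

The resulting terms correspond to the sets $S$ with $\max S=j$, where $S\setminus\{j\}$ consists of the sites at which an arc was split off.
Each step retains the longer end arc.
Hence the arc $g^*=g^*(S)$ that is left at the end is a longest gap of $S$.
We obtain
\begin{equation}\label{chain}
\sum_{j=1}^k\|Y_j\|_q\le e^{C_qk/n}\tilde Z,\qquad
\tilde Z=\sum_{S\ne\emptyset}a_{g^*}\prod_{g\text{ gap of }S,\ g\ne g^*}(a_g+C_q\hat a_g).
\end{equation}

\textit{Step 2: summation.}
By \eqref{cond}, $C_q\hat a_g\le\epsilon_gz_g$, where $\epsilon_g=2KC_q\rho^{|g|}/n$.
Expand the product in \eqref{chain}, and let $\mathcal M$ be the family of gaps at which $C_q\hat a_g$ is chosen.
The terms with $\mathcal M=\emptyset$ sum to $Z$.
For any fixed nonempty family $\mathcal M$ of non-overlapping arcs, the definition of $z_g$ gives
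\begin{equation}\label{subst}
\sum_{S:\ \mathcal M\subset\{\text{gaps of }S\}}\ \prod_{g\in\mathcal M}z_g\prod_{g\text{ gap of }S,\ g\notin\mathcal M}a_g
=\sum_{S\supset\{\text{endpoints of }\mathcal M\}}w(S)\le Z .
\end{equation}
If $S$ is also required to have a given arc $g_0\notin\mathcal M$ as a gap, the bound improves to the total weight $Z(g_0)$ of the sets with this gap.

There are $k$ arcs of each length $l$, and $k\le3(k-2l+1)$ for $l<k/3$.
Thus the terms with $\mathcal M\ne\emptyset$ and $|g^*|<k/3$ sum to at most
\[
Z\Bigl\{\prod_{|g|<k/3}(1+\epsilon_g)-1\Bigr\}\le Z(e^{C_q\Lambda}-1).
\]
Next fix $g_0$ with $|g_0|\ge k/3$, and consider the terms with $\mathcal M\ne\emptyset$ and $g^*=g_0$.
An arc of length $l$ in $\mathcal M$ lies in the complement of $g_0$ and has $l\le|g_0|$.
Therefore $l\le k/2$, and there are at most $k-|g_0|-l+1\le k-2l+1$ such arcs.
These terms sum to at most $Z(g_0)(e^{C_q\Lambda}-1)$.
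A set has at most three gaps of length at least $k/3$, so $\sum_{g_0}Z(g_0)\le3Z$.
Altogether,
\[
\tilde Z\le Z\{1+4(e^{C_q\Lambda}-1)\}.
\]
Since $k/n\le\Lambda$ and $\Lambda$ is bounded, the second assertion follows.

Under Assumption~\ref{ass3}, always remove the rightmost random factor in Step 1.
Then \eqref{chain} holds with $g^*$ equal to the gap that contains $\bA_k$.
All other gaps satisfy \eqref{cond}, and \eqref{subst} gives
$\tilde Z\le Z\exp(\sum_{1\le s<t\le k}\epsilon_{(s,t)})\le Ze^{C_qk/n}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop22}}\label{sec:52}

Lemma~\ref{lem51} gives $\sigma^2=\E[Q]\le2\E[Y]\le CZ$.
By cyclicity of the trace and the Cauchy--Schwarz inequality,
\begin{equation}\label{det}
|\tr(\bB_1^2)|\le n_s\,w(\{s\}),\qquad \mu^2\le n_sn_t\,w(\{s,t\})\qquad(s\ne t).
\end{equation}
Hence $\tau_0|\tr(\bB_1^2)|\le Z^{(1)}$ and $\mu^2\sum_{j<k}\tau_j/n_j\le Z^{(2)}$.
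Also $\E[M_{j-1}^2]\le\mu^2+\sigma^2$ and $\tau_j\le K\Lambda$.
Taking expectations in \eqref{qv}, we find
\[
Z-Z^{(1)}\le\sigma^2\le(1+C\Lambda)Z+Z^{(1)}+Z^{(2)} .
\]
It remains to bound $Z-Z^{(1)}$ from below.
For $s<k$, condition \eqref{cond} for the arc $(s,s+1)$ gives
\[
w(\{s\})\le\hat a_{(s,s+1)}\,n_{s+1}\,a_{(s+1,s+k)}\le2K\rho\,w(\{s,s+1\}).
\]
Using the arc $(k-1,k)$ in the same way, we get $w(\{k\})\le2K\rho\,w(\{k-1,k\})$.
Thus $Z^{(1)}\le4K^2Z^{(2)}$, and so $Z-Z^{(1)}\ge Z/(1+4K^2)$.
\qed

\subsection{Proof of Lemma~\ref{lemA}}\label{sec:53}

Conditional hypercontractivity gives $\|M_j-M_{j-1}\|_{2q}^2\le C_q\|Y_j\|_q$.
By the inequalities of Burkholder and Minkowski and by Lemma~\ref{lem51},
\begin{equation}\label{mom}
\max_j\|M_j-\mu\|_{2q}^2\le C_q\sum_j\|Y_j\|_q\le C_qZ\le C_q\sigma^2 .
\end{equation}
This proves the moment bound.

For the second assertion, we use the inequality of Heyde and Brown~\cite{HB}.
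For martingale differences $D_{ji}$ with total variance $\sigma^2$ and sum of conditional variances $Q$, it states that
\[
\sup_x\Bigl|{\rm P}\Bigl(\sum_{j,i}D_{ji}\le\sigma x\Bigr)-\Phi(x)\Bigr|\le C\Bigl\{\frac{\sum_{j,i}\E[D_{ji}^4]+\V[Q]}{\sigma^4}\Bigr\}^{1/5}
\]
with an absolute constant $C$.
Here $\sum_{j,i}\E[D_{ji}^4]\le(C/n)\sum_j\|Y_j\|_2^2\le CZ^2/n$.
It therefore suffices to prove $\V[Q]\le C\Lambda Z^2$.

Summing the second inequality of \eqref{det} over all pairs, and then using \eqref{mom} and $k\le Cn$, we get
\begin{equation}\label{mu}
|\mu|\le\frac{2n}k\sqrt Z,\qquad \|M_j\|_4\le\frac{Cn}k\sqrt Z,\qquad \|M_j^2-\mu^2\|_2\le\frac{Cn}kZ .
\end{equation}
Together with \eqref{rec}, this gives
\begin{equation}\label{zeta}
\E[\zeta_j^2]\le C\|Y_j\|_2\bigl(n\|Y_j\|_2+Z/k^2\bigr).
\end{equation}
We bound the variances of the four random terms in \eqref{qv}.

\begin{itemize}
\item By Lemma~\ref{lem51}, $Z\le\E[Y]\le\|Y\|_2\le(1+C\Lambda)Z$. Hence $\V[Y]\le C\Lambda Z^2$.
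\item By the same lemma, $\|\sum_j\tau_jY_j\|_2\le C(k/n)Z$.
\item By \eqref{mu}, $\|\sum_j\tau_j(M_{j-1}^2-\mu^2)/n_j\|_2\le C(k/n)Z$.
\item Put $\bar\rho=\min(\rho,1)$.
Lemma~\ref{lem51} gives $\|Y_j\|_2\le C\bar\rho^{\,k-j}Z$.
For $0\le l\le k$, we have
\[
n\Lambda\ge\bar\rho^{\,l}\sum_{0\le i\le l/2}(l-2i+1)\ge l^2\bar\rho^{\,l}/4 .
\]
By orthogonality and \eqref{zeta},
\[
\V\Bigl[\sum_j\tau_j\zeta_j\Bigr]\le CZ\sum_j\|Y_j\|_2\Bigl\{\frac{(k-j)^2\bar\rho^{\,k-j}}n+\frac1{n^2}\Bigr\}\le C\Lambda Z^2 .
\]
\end{itemize}
Since $(k/n)^2\le C\Lambda$, we conclude that $\V[Q]\le C\Lambda Z^2$.
\qed

\subsection{Proof of Lemma~\ref{lemB}}

\textit{Step 1: products of length proportional to $n$ have large moments.}
Suppose Assumption~\ref{ass3} with $k=\lfloor\gamma n\rfloor$, where $\gamma\in(0,1]$ is fixed, and put $X=(M-\mu)/\sigma$.
We claim that, for every sufficiently large integer $q$ and all $n\ge n_0(q)$,
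\begin{equation}\label{heavy}
\|X\|_{2q}\ge e^{\gamma q/3},\qquad \|X\|_{4q}\le C_q,\qquad |\mu|\le C\sigma,
\end{equation}
uniformly in $\bA_k$.
The last two bounds follow from \eqref{mom} and \eqref{mu}.

For the first bound, put $\Delta=|\sum_{j<k}\zeta_j|/n_k$.
By \eqref{zeta}, $\|\Delta\|_2\le CZ/\sqrt n$.
By \eqref{rec} and \eqref{det}, $Q_k\ge Y_k-Z-\Delta$.
Since also $Q_k\ge0$, we have
\[
Y_k\le Q_k+Z+\min(\Delta,Y_k),\qquad \E[\min(\Delta,Y_k)^q]\le\|\Delta\|_2\|Y_k\|_{2q}^{q-1}\le C_qZ^q/\sqrt n .
\]
The first and third assertions of Lemma~\ref{lem51} give $\E[Y_k]\ge(1-\rho)Z/(2K)$.
Hence, by Jensen's inequality and Proposition~\ref{prop43},
\[
4\|M-\mu\|_{2q}^2\ge\|M_k-M_{k-1}\|_{2q}^2\ge\|Q_k\|_q\ge\Bigl\{\frac{1-\rho}{4Kq}\,e^{\gamma(q-1)}-1-o(1)\Bigr\}Z
\]
for each fixed $q$.
Since $\sigma^2\le CZ$, the claim follows.

\textit{Step 2: exclusion of every normalization.}
Return to the setting of Lemma~\ref{lemB}.
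We may increase $\rho$ to a constant below one.
Choose $\gamma\in(0,1]$ such that $k>m=\lfloor\gamma n\rfloor$ for large $n$.
Let $\mathcal G$ be generated by $\bW_{m+1},\dots,\bW_k$.
Conditionally on $\mathcal G$, the variable $M$ has the form \eqref{rep} with $m$ factors, the last matrix being $\bA_m\bW_{m+1}\cdots\bW_k\bA_k$.
If that matrix is zero, then $M=0$.
Otherwise Assumption~\ref{ass3} holds, and \eqref{heavy} applies to the conditional law of $M$.

Suppose that $G=(M-\alpha_p)/\omega_p\Rightarrow N(0,1)$ along a subsequence.
Put $\varsigma^2=\V[G\mid\mathcal G]$, and obtain $\tilde G$ from $G$ by resampling $\bW_1,\dots,\bW_m$.
On $\{\varsigma>0\}$, we have $G-\tilde G=\varsigma(X-\tilde X)$, where $X$ and $\tilde X$ are conditionally independent, are standardized, and satisfy \eqref{heavy}.

Fix a large $q$.
By Jensen's inequality, the conditional $L^{2q}$ norm of $X-\tilde X$ is at least $e^{\gamma q/3}$.
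Its conditional $L^{4q}$ norm is bounded.
Hence there is a constant $H_q$ such that
\[
\E[\min(|X-\tilde X|,H_q)^{2q}\mid\mathcal G]\ge\tfrac12(e^{\gamma q/3})^{2q}.
\]
For every $\varepsilon>0$, it follows that
\begin{align*}
\tfrac12(\varepsilon e^{\gamma q/3})^{2q}\,{\rm P}(\varsigma\ge\varepsilon)
&\le\E[\min(|G-\tilde G|,\varepsilon H_q)^{2q}]\\
&\le4^q\,\E[\min(|G|,\varepsilon H_q)^{2q}]\le(8q)^q+o(1).
\end{align*}
Letting first $p\to\infty$ and then $q\to\infty$, we see that $\varsigma\to0$ in probability.
The last bound of \eqref{heavy} gives $\E[(M/\omega_p)^2\mid\mathcal G]\le C\varsigma^2$.
Thus $G+\alpha_p/\omega_p=M/\omega_p\to0$ in probability, which contradicts $G\Rightarrow N(0,1)$.
\qed

\subsection{Proof of Lemma~\ref{lemC}}

Since $\rho\le K$ and $\Lambda\asymp1$, we have $k\to\infty$.
Put $h=\lfloor k/2\rfloor$.
Use \eqref{design} with diagonal matrices $\bS_x$ and $\bS_y$, each having $r$ diagonal entries equal to $\kappa$ and the others equal to one.
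We will choose these matrices, together with a number $\beta>0$, so that
\begin{equation}\label{goal}
z_g\ge c\beta^{|g|}\ \text{ for all }g,\qquad Z\le C\beta^k,\qquad
R:=\frac r{n^2}\sum\Bigl(\frac{\kappa^2}\beta\Bigr)^{t_1+t_2-s_1-s_2}\ge c .
\end{equation}
The last sum runs over $s_1,s_2,t_1,t_2\in\{1,\dots,h\}$ with $\max(s_1,s_2)<\min(t_1,t_2)$.

\textit{Step 1: the conditions \eqref{goal} force a large fourth cumulant.}
Since the $\bA_j$ are diagonal,
\[
M=\sum_{e_1,\dots,e_k}\prod_{j=1}^k\bW_j(e_{j-1},e_j)\bA_j(e_j,e_j),\qquad e_0=e_k .
\]
Take four copies of this sum, labeled $1,2,3,4$.
We use the formula of Leonov and Shiryaev~\cite{LS} for cumulants of products, together with the independence of the $\bW_j$.
It expresses the fourth cumulant of $M$ as a sum over the indices and over sequences $(\pi_1,\dots,\pi_k)$ of partitions of $\{1,2,3,4\}$ whose join has one block.
Each block of $\pi_j$ contributes the joint cumulant of the corresponding entries of $\bW_j$.

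By Wick's formula, all joint cumulants of Wishart entries with identity covariance are nonnegative.
Moreover,
\[
\E[\bW_j(e,f)]=\delta_{ef},\qquad {\rm Cov}[\bW_j(e,f),\bW_j(e',f')]\ge\delta_{ee'}\delta_{ff'}/n .
\]
We therefore get a lower bound by using this inequality and keeping only some sequences of partitions.

Choose $s_1,s_2,t_1,t_2$ as in \eqref{goal}, and choose $s_3,s_4,t_3,t_4\in\{h+1,\dots,2h\}$ with $\max(s_3,s_4)<\min(t_3,t_4)$.
Assign arcs to four pairs of copies as follows:
\[
\{1,3\}:(t_1,s_3),\qquad\{2,4\}:(t_2,s_4),\qquad\{1,2\}:(t_3,s_1+k),\qquad\{3,4\}:(t_4,s_2+k).
\]
Let each pair be a block at both endpoints of its arc and at an arbitrary set of interior sites.
Let all other blocks be singletons.
Pairs that share a copy have disjoint arcs, so this defines partitions, and their join has one block.
Different choices give different sequences of partitions.

A singleton block keeps the index of a copy unchanged across a site.
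Summing over its interior sites and indices, the pair with arc $g$ thus contributes $z_g/n$.
The copies $1,2,3,4$ are unpaired on the arcs $(s_1,t_1)$, $(s_1,t_2)$, $(s_2,t_1)$, $(s_2,t_2)$, respectively.
The blocks at $s_1,s_2,t_1,t_2$ force a single common index on these four arcs.
They contribute
\[
\tr(\bS_x^{2d})\ge r\kappa^{2d},\qquad d=t_1+t_2-s_1-s_2 .
\]
In the same way, the unpaired arcs in the second half contribute at least $r\kappa^{2d'}$, where $d'=t_3+t_4-s_3-s_4$.
The arcs of the four pairs have total length $2k-d-d'$.
By \eqref{goal} and Proposition~\ref{prop22},
\[
\E[(M-\mu)^4]-3\sigma^4\ge\frac{c\,r^2}{n^4}\sum\kappa^{2d+2d'}\beta^{2k-d-d'}=c\beta^{2k}R^2\ge c\sigma^4 .
\]

It remains to arrange \eqref{goal}.
Along a subsequence, either $k(1-\rho)$ is bounded above or it tends to infinity.

\textit{Step 2: type (A), when $k(1-\rho)$ is bounded above.}
Take the matrices in (A), so that $r=1$, and take $\beta=b$.
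For identity covariance matrices, the values of $z_g$ and $Z$ are $z_g^0=(p/n)b^{|g|-1}\ge cb^{|g|}$ and $b^k-1$.
These are lower bounds for our matrices, which gives the first condition of \eqref{goal}.

Write $a_g=p/n+(\|\bP_g\|_F^2-p)/n$ and expand $Z$.
Applying \eqref{subst} to the identity covariance matrices, we get
\begin{equation}\label{zup}
Z\le b^k\prod_g\Bigl(1+\frac{\|\bP_g\|_F^2-p}{nz_g^0}\Bigr)
\le b^k\exp\Bigl\{\frac Cn\sum_{e=1}^2\sum_g\frac{\bP_g(e,e)^2}{b^{|g|}}\Bigr\}.
\end{equation}
Fix $e\in\{1,2\}$.
The entry $\bA_j(e,e)$ is at most $\kappa$, and it equals one for $j$ outside a cyclic interval $I$ of $N\in\{h+1,h+2\}$ indices, where $k-N\ge N-3$.
If $\bP_g$ has $m$ factors indexed in $I$ and $l$ factors indexed outside $I$, then $\bP_g(e,e)^2b^{-|g|}\le\rho^mb^{-l}$.

For $m=0$, there are at most $k$ such arcs.
For $m\ge1$, their number is $N+1-m$ if $l=0$, at most $l+1$ if $0<l<k-N$, and at most $k\le2l+3$ if $l=k-N$.
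Since $b\ge1+1/K$ and $\rho\le K$,
\[
\sum_g\frac{\bP_g(e,e)^2}{b^{|g|}}\le\sum_{l\ge0}b^{-l}\Bigl\{k+(2l+3)\sum_{m=1}^N(N+1-m)\rho^m\Bigr\}\le Cn\Lambda .
\]
Thus $Z\le Cb^k$.

To bound $R$, put $u=\lfloor h/2\rfloor$, and keep only the terms with $s_1,s_2\le u<t_1,t_2\le2u$.
This gives
\[
R\ge\frac{\rho^2}{n^2}\Bigl(\sum_{l=0}^{u-1}\rho^l\Bigr)^4 .
\]
If $\rho\ge1$, the inner sum is of order $\rho^{k/4}\min(k,L)$.
If $\rho<1$, then $\rho\ge1-C/k$, and the inner sum is of order $k$.
In both cases, its square is of order $n\Lambda$ by \eqref{order}.
Hence $R\ge c\Lambda^2\ge c$, and \eqref{goal} holds.

Inequality \eqref{zup} also applies to the alternating arrangement, for which $\bP_g(e,e)^2=\kappa^{|g|}$ $(e=1,2)$.
Using $\kappa^2=\rho b$ and $k\le l(k-l+1)$ for $1\le l\le k$, we get
\[
\sum_g\frac{\bP_g(e,e)^2}{b^{|g|}}=k\sum_{l=1}^k\rho^{l/2}b^{-l/2}\le C\sum_{l=1}^k(k-l+1)\rho^{l/2}\le Cn\Lambda .
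\]
By Proposition~\ref{prop22}, both arrangements have variance of order $b^k$, as asserted in (A).

\textit{Step 3: type (B), when $k(1-\rho)\to\infty$.}
Now $L=1/(1-\rho)=o(k)$, and \eqref{order} gives $kL\asymp n$.
Hence $k^2/n\to\infty$ and $n/L^2\to\infty$.
Since $k=o(n)$, we also have $L\to\infty$.
Take $\bS_x=\bS_y$ with
\[
r=\Bigl\lfloor\frac n{L(L+1)}\Bigr\rfloor\asymp\frac n{L^2},
\]
so that $1\le r\le p$ for large $p$.
Let $\bm u$ be the vector of diagonal entries of $\bS_x$, and let $\beta$ be the largest eigenvalue of $\bm J=\bS_x^2+\bm u\bm u'/n$.
Expanding the powers of $\bm J$ gives
\[
z_g=\bm u'\bm J^{|g|-1}\bm u/n,\qquad Z=\tr(\bm J^k)-\tr(\bS_x^{2k}).
\]
The eigenvalues of $\bm J$ and $\bS_x^2$ interlace, so $Z\le\beta^k$.

The Rayleigh quotient at $\bm u$ shows that $\beta\ge b>\kappa^2$.
Therefore $\bm f=(\beta\bI_p-\bS_x^2)^{-1}\bm u$ is an eigenvector for $\beta$, and $\bm u'\bm f=n$.
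The latter identity reads $\psi(\beta)=1$, where $\psi(x)=n^{-1}\sum_eu_e^2/(x-u_e^2)$ decreases on $(\kappa^2,\infty)$.
Since
\[
\psi\bigl(b(1+1/L)\bigr)\le\frac{p/n}{(b-1)(1+1/L)}+\frac rn\cdot\frac\rho{1-\rho}\le\frac L{L+1}+\frac{rL}n\le1,
\]
we have $\beta\le b(1+1/L)$.
Next, $x_e=u_e^2/\beta$ is at most $u_e^2/b\in\{1/b,\rho\}$.
Hence
\[
\frac{\beta|\bm f|^2}n=\frac1n\sum_e\frac{x_e}{(1-x_e)^2}\le\frac pn\cdot\frac b{(b-1)^2}+\frac{rL^2}n\le K+2 .
\]
As $\bm J$ is positive definite, it follows that
\[
z_g\ge\frac{(\bm u'\bm f)^2}{n|\bm f|^2}\,\beta^{|g|-1}\ge\frac{\beta^{|g|}}{K+2}.
\]
Finally, $\kappa^2/\beta\ge(1-1/L)/(1+1/L)$.
In the sum defining $R$, there are at least $ckL^3$ terms with $s_1-L<s_2\le s_1<t_1,t_2\le s_1+L$.
Their exponents are at most $3L$, so each of them is at least $c$.
Therefore $R\ge c\,rkL^3/n^2\ge c\,kL/n\ge c$, and \eqref{goal} holds.
\qed

\begin{thebibliography}{99}

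\bibitem{ABK} G. Akemann, Z. Burda and M. Kieburg, From integrable to chaotic systems: universal local statistics of Lyapunov exponents, \textit{EPL} \textbf{126} (2019), 40001.

\bibitem{BS} J. Baik and J. W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, \textit{J. Multivariate Anal.} \textbf{97} (2006), 1382--1408.

\bibitem{B} W. Bryc, Compound real Wishart and $q$-Wishart matrices, \textit{Int. Math. Res. Not.} (2008); arXiv:0806.4014.

\bibitem{CN} J. E. Cohen and C. M. Newman, The stability of large random matrices and their products, \textit{Ann. Probab.} \textbf{12} (1984), 283--310.

\bibitem{DP} G. Dubach and Y. Peled, On words of non-Hermitian random matrices, \textit{Ann. Probab.} \textbf{49} (2021); arXiv:1904.04312.

\bibitem{F} B. N. Flury, Common principal components in $k$ groups, \textit{J. Amer. Statist. Assoc.} \textbf{79} (1984), 892--898.

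\bibitem{HN} B. Hanin and M. Nica, Products of many large random matrices and gradients in deep neural networks, \textit{Comm. Math. Phys.} \textbf{376} (2020), 287--322.

\bibitem{HB} C. C. Heyde and B. M. Brown, On the departure from normality of a certain class of martingales, \textit{Ann. Math. Statist.} \textbf{41} (1970), 2161--2165.

\bibitem{K} V. Kargin, On the largest Lyapunov exponent for products of Gaussian matrices, \textit{J. Stat. Phys.} \textbf{157} (2014); arXiv:1306.6576.

\bibitem{LS} V. P. Leonov and A. N. Shiryaev, On a method of calculation of semi-invariants, \textit{Theory Probab. Appl.} \textbf{4} (1959), 319--329.

\bibitem{LWW} D.-Z. Liu, D. Wang and Y. Wang, Lyapunov exponent, universality and phase transition for products of random matrices, \textit{Comm. Math. Phys.} \textbf{399} (2023).

\bibitem{R} C. E. I. Redelmeier, Real second-order freeness and the asymptotic real second-order freeness of several real matrix models, \textit{Int. Math. Res. Not.} (2014); arXiv:1101.0422.

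\bibitem{TM} K. Tsukuda and S. Matsuura, Limit theorem associated with Wishart matrices with application to hypothesis testing for common principal components, arXiv:2005.01316 (2020).

\end{thebibliography}

\end{document}
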